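# The Laws of Multivariate Nonlinear Causality: Complete for Its Presence, Undecidable for Its Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate tests of Bai et al. (2010, 2017) ask whether one group of time series Granger causes another. Asking this of every subgroup of a system gives a table of verdicts and a table of strengths. We study which tables can occur. One inference rule is complete for the verdicts, so implication between them is decidable in polynomial time. The strengths behave very differently. When they are measured by Pearson's contingency, or by transfer entropy in the limit of weak coupling, the closure of their normalized tables is exactly a set of bipartite quantum correlations. We deduce that no algorithm decides whether a linear inequality between transfer entropies holds for all processes whose coupling is below a fixed absolute constant. At unrestricted coupling, the elementary inequalities are complete if and only if one group has a single series or both groups have two. Even in a four-variable Gaussian autoregression, causality need not be divisible into nonnegative contributions of subgroups.

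**Keywords:** nonlinear Granger causality, multivariate, transfer entropy, complete axiomatization, quantum correlations, undecidability

## 1 Introduction

Granger (1969) defined causality between time series as improvement in prediction. Hiemstra and Jones (1994) gave a widely used nonlinear test for two series (hereafter, the HJ test). Bai et al. (2010) extended it to two groups of series, and Bai et al. (2017) re-estimated the underlying probabilities at a fixed time gap. Recent tests include those of Hui et al. (2025) and Shi and Shah (2026).

The reason for testing groups is that they can do what their members cannot. In the simulation model of Bai et al. (2017), $X_t=\beta Y_{1,t-1}Y_{2,t-1}+\varepsilon_t$, neither cause alone helps to predict the sign of $X_t$, although the two together do. A system of $k$ series therefore poses exponentially many causality hypotheses, and two questions arise before their tests can be read together. Which combinations of verdicts are possible? Which combinations of strengths are possible, and can the total be apportioned among the subgroups?

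On the first question, Didelez (2006) and Eichler (2012) give valid inference rules and graphical criteria, and Mogensen (2023) studies when the verdicts are described by a graph. We know of no rule system that has been proved complete for general stationary processes. For ordinary conditional independence, no finite system is complete (Studený, 1992), and implication is undecidable (Kühne and Yashfe, 2022; Li, 2023). The closest positive result is that of Sagiv and Walecka (1982) on database dependencies with one argument held fixed. Our Theorem 3.1 adapts their path idea.

On the second question, the usual measure is the transfer entropy of Schreiber (2000). For Gaussian series it is half the measure of Geweke (1982); see Barnett et al. (2009). Williams and Beer (2010) propose to split information into redundant, unique and synergistic parts, and Mediano et al. (2019) do so for several effects at once. Rauh et al. (2014) show that nonnegative parts are incompatible with a further axiom when there are three causes. Entropies in general obey non-elementary inequalities (Zhang and Yeung, 1998). None of this work determines the attainable strengths.

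We answer the first question completely. We answer the second for Pearson's measure, for transfer entropy under weak coupling, and for transfer entropy between two pairs of series at any coupling. Together with the theorem of Ji et al. (2020), the answer shows that no effective list of inequalities can be complete in the first two cases.

Section 2 defines the hypotheses and the measures. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Multivariate Nonlinear Causality and Its Measures

Let $Z_t=(Z_{1,t},\dots,Z_{k,t})'$ be a strictly stationary real vector series, and let $V=\{1,\dots,k\}$. Finite alphabets are coded by integers. For $C\subseteq V$, let $Z_{C,t}$ be the corresponding subvector and $Z_C^-=(Z_{C,t})_{t<0}$ its past.

**Definition 2.1.** For $A,B,C\subseteq V$ with $B\ne\emptyset$, the statement $A\nrightarrow B\mid C$ means that $Z_{B,0}$ and $Z_A^-$ are conditionally independent given $Z_C^-$. When $C=B$ we write $A\nrightarrow B$. The *pattern* of the process is the set of its true statements. The process is *regular* if $L^2(Z_C^-)\cap L^2(Z_{C'}^-)=L^2(Z_{C\cap C'}^-)$ for all $C,C'$.

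Granger's hypotheses are those with $B\subseteq C$. Regularity is the kind of separability condition used in graphical modelling (Eichler, 2012).

**Remark.** The multivariate HJ test addresses $A\nrightarrow B$ through an identity $c_1/c_2=c_3/c_4$. With one lag and one lead, $c_1,\dots,c_4$ are the probabilities that
$$(Z_{B,t},Z_{A\cup B,t-1}),\qquad Z_{A\cup B,t-1},\qquad (Z_{B,t},Z_{B,t-1}),\qquad Z_{B,t-1},$$
respectively, are within $e$ of their values at another time $s$. In general this identity differs from conditional independence (Diks and Panchenko, 2005). We work with Definition 2.1 and return to the identity after Theorem 3.1.

To measure strength, split $Z$ into effects $X=(X_1,\dots,X_{n_1})$ and causes $Y=(Y_1,\dots,Y_{n_2})$. For $A\subseteq\{1,\dots,n_2\}$ and $B\subseteq\{1,\dots,n_1\}$, the transfer entropy is
$$T(A,B)=I(X_{B,0};Y_A^-\mid X^-).$$
Given $X^-$, let $f_{AB}$ be the density of the joint law of $X_{B,0}$ and $Y_A^-$ with respect to the product of their laws. Pearson's measure is
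$$\Phi(A,B)=E\,\|f_{AB}-1\|_2^2,$$
where the norm is taken under that product law. It is infinite if the density does not exist. Each measure vanishes exactly when $Y_A\nrightarrow X_B\mid X$.

The *total* of a table, written $T_{\rm tot}$ or $\Phi_{\rm tot}$, is its entry for the two full groups. The *profile* is the table divided by its total, when the total is positive and finite. The process is *$\epsilon$-coupled* if the density $f$ for the full groups satisfies $|f-1|\le\epsilon$. In words, learning the past of $Y$ changes every predictive probability for $X$ by a factor between $1-\epsilon$ and $1+\epsilon$. Each group's own dynamics, and the feedback from $X$ to $Y$, are unrestricted.

## 3 The Laws of Multivariate Nonlinear Causality

### 3.1 Presence

We use two rules.

**Path rule.** From $A_j\nrightarrow B_j\mid C_j$, $j=1,\dots,r$, infer $A\nrightarrow B\mid C$ if $B\subseteq B_j$ for every $j$ and
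$$A\cup C\subseteq A_1\cup C_1,\qquad C_j\subseteq A_{j+1}\cup C_{j+1}\quad(j<r),\qquad C_r\subseteq C.\tag{1}$$
With no premises, infer $A\nrightarrow B\mid C$ if $A\subseteq C$.

**Intersection rule.** If $C,C'\subseteq A$, then from $A\nrightarrow B\mid C$ and $A\nrightarrow B\mid C'$ infer $A\nrightarrow B\mid C\cap C'$.

**Theorem 3.1.** *Let $\Sigma$ be a set of statements.*

*(a) The statements true in every stationary process satisfying $\Sigma$ are exactly those obtained from $\Sigma$ by one use of the path rule. Some finite-state Markov chain satisfies these and no others. Hence $\Sigma$ is a pattern if and only if it is closed under the path rule, and implication is decidable in polynomial time.*

*(b) $\Sigma$ is the pattern of a regular process if and only if it is closed under both rules. That process can be taken to be a finite-state Markov chain with all transition probabilities positive.*

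*(c) Consider only statements $A\nrightarrow B$ with $A,B$ nonempty and disjoint. A set of them is the set of true statements of this form for some process if and only if it is closed under*
$$A\nrightarrow B\ \Rightarrow\ A'\nrightarrow B\quad(\emptyset\ne A'\subseteq A),\qquad\qquad A\nrightarrow B,\ \ A'\nrightarrow A\cup B\ \Rightarrow\ A\cup A'\nrightarrow B.\tag{2}$$

*(d) In (a), no system of valid rules with a bounded number of premises is complete for all $k$.*

Part (c) covers the hypotheses that Bai et al. (2010, 2017) set out to test. For the chain built in (a), the HJ identity with $e<1$ and $|t-s|\ge3$ holds exactly when $A\nrightarrow B$. So every set of verdicts allowed by (2) also occurs for their population statistic.

### 3.2 Strength

Every transfer entropy table vanishes when $A$ or $B$ is empty. It also satisfies the *elementary inequalities*
$$T(A',B')-T(A,B')-T(A',B)+T(A,B)\ge0\qquad(A\subseteq A',\ B\subseteq B'),\tag{3}$$
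because the left side, which we call a *mixed increment*, is a conditional mutual information. Let $\mathcal N$ be the polytope of all tables with these properties and total one.

An *access family* is a nonempty family of nonempty sets that is closed under taking supersets. An *attribution* of a table is a representation
$$T(A,B)=\sum_{\Gamma,\Lambda}w(\Gamma,\Lambda)\,1\{A\in\Gamma\}\,1\{B\in\Lambda\},\qquad w\ge0,\tag{4}$$
where $\Gamma$ and $\Lambda$ range over access families. The weight $w(\Gamma,\Lambda)$ is the part of the causality that is carried by the cause groups in $\Gamma$ and is visible in the effect groups in $\Lambda$. The decomposition of Mediano et al. (2019) has this form, without the sign constraint. Let $\mathcal L$ be the set of tables of total one that have an attribution.

Finally, let $\mathcal Q$ be the closure of the set of tables
$$q(A,B)=\|E_BMF_A\|^2.\tag{5}$$
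Here $\|\cdot\|$ is the Frobenius norm and $M$ is a real matrix of any size with $\|M\|=1$. The $E_B$ and $F_A$ are orthogonal projections that increase with their index, from zero at the empty set to the identity at the full set. If $M$ is read as a vector $\psi$ in a tensor product, then $q(A,B)=\langle\psi,(E_B\otimes F_A)\psi\rangle$. This is the probability that two quantum observers who share the state $\psi$ both obtain the answer yes. Direct sums show that $\mathcal Q$ is convex, and $1\times1$ matrices then give $\mathcal L\subseteq\mathcal Q$.

**Theorem 3.2.** *For all $n_1$ and $n_2$:*

*(a) The closure of the set of $\Phi$-profiles of stationary processes is $\mathcal Q$.*

*(b) For $0<\epsilon<1$, let $\mathcal T_\epsilon$ be the closure of the set of $T$-profiles of $\epsilon$-coupled processes. Then $\mathcal Q\subseteq\mathcal T_\epsilon$, and every point of $\mathcal T_\epsilon$ is entrywise within $2\epsilon/(1-\epsilon)$ of a point of $\mathcal Q$. In particular, $\bigcap_\epsilon\mathcal T_\epsilon=\mathcal Q$.*

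*Both statements remain true if only finite-state Markov chains are allowed.*

These are ordinary classical processes. The projections arise as conditional expectations given different subgroups, which need not commute.

**Theorem 3.3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $0<\epsilon\le\epsilon_0$. No algorithm decides, given $n_1,n_2$ and integers $\gamma_{AB}$, whether*
$$\sum_{A,B}\gamma_{AB}\,T(A,B)\ge0$$
*for every $\epsilon$-coupled stationary process. The valid inequalities are not even recursively enumerable. The same holds for $\Phi$, over all stationary processes with $\Phi_{\rm tot}<\infty$. Both statements remain true for finite-state Markov chains.*

The entrywise bound of Theorem 3.2 is not enough for this, because $\epsilon$ stays fixed while the number of terms grows. The proof uses a bound on sums of mixed increments that does not depend on the number of series.

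Now let $\mathcal T$ be the closure of the set of $T$-profiles of all stationary processes.

**Theorem 3.4.** *$\mathcal T=\mathcal N$ if and only if $\min(n_1,n_2)=1$ or $n_1=n_2=2$. When $n_1\ge2$ and $n_2\ge3$, every table with finite total satisfies*
$$T(1,2)\le T(3,2)+[T(12,1)-T(2,1)]+[T(23,1)-T(3,1)]+2[T(13,12)-T(13,1)],\tag{6}$$
*and (6) does not follow from (3). Here $12$ stands for $\{1,2\}$, and so on.*

For two causes and two effects, put
$$S=T(1,1)+T(1,2)+T(2,1)-T(2,2)-T(1,12)-T(12,1).$$

**Corollary 3.1.** *The maxima of $S$ over $\mathcal L$, $\mathcal Q$ and $\mathcal T$ are, respectively,*
$$0,\qquad \frac{\sqrt2-1}{2},\qquad \frac12.$$
*In any representation (4) with real weights, the absolute values of the negative weights add up to at least $S$.*

The inequality $S\le0$ is the Bell inequality of Clauser and Horne (1974). Written in terms of conditional informations, it is also the inequality of Ingleton (1971), which entropies are known to violate (Matúš and Studený, 1995). The corollary gives the exact size of the violation relative to the total causality.

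## 4 Examples

Let $\xi_t$ and $\eta_t$ be independent sequences of independent $N(0,I_2)$ vectors. Let $a_2,b_1,a_1,b_2$ be unit vectors in the plane at angles $0,\pi/8,\pi/4,3\pi/8$. For $0<\theta<1$, consider
$$Y_{j,t}=b_j'\eta_t,\qquad X_{i,t}=a_i'\big(\theta\eta_{t-1}+\sqrt{1-\theta^2}\,\xi_t\big),\qquad i,j=1,2.\tag{7}$$
This is a nondegenerate Gaussian VAR(1). Its canonical correlations give
$$T(j,i)=-\tfrac12\log\{1-\theta^2(a_i'b_j)^2\},\qquad T(12,i)=T(j,12)=\tfrac12T_{\rm tot}=-\tfrac12\log(1-\theta^2).$$

**Table 1.** The ratio $S/T_{\rm tot}$ in model (7), computed from these formulas.

| $\theta$ | $\to0$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| $S/T_{\rm tot}$ | 0.207 | 0.206 | 0.201 | 0.187 | 0.151 | 0.024 |

The limit at zero is $\{3\cos^2(\pi/8)-\cos^2(3\pi/8)-2\}/2=(\sqrt2-1)/2$. Since $S>0$ in every column, the causality in these models has no attribution, however redundancy and synergy are defined.

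Table 2 gives strengths that look consistent but cannot occur.

**Table 2.** A table that satisfies (3) and violates (6).

| $A$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|
| $B=1$ | 1 | 1 | 1 | 1 | 2 | 1 | 2 |
| $B=2$ | 1 | 0 | 0 | 1 | 1 | 0 | 1 |
| $B=12$ | 1 | 1 | 1 | 2 | 2 | 1 | 3 |

The first two rows are nonnegative and nondecreasing in $A$, and so is the third row minus either of them. Thus (3) holds. In (6), the left side is 1 and the right side is 0.

## 5 Conclusion and Remarks

Whether a collection of causality verdicts is logically consistent can be checked by a graph search. For the hypotheses of Bai et al. (2010, 2017), the two rules in (2) are the only constraints. Strengths admit no such calculus. Under weak coupling they have the geometry of quantum correlations, and an attempt to apportion them among subgroups may be forced to use negative shares.

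These results concern population quantities, and the chains that realize them may have large alphabets. We have not determined $\mathcal T$ outside the cases in Theorem 3.4. Nor have we shown that the transfer entropy part of Theorem 3.3 holds without a bound on the coupling.

## Appendix

### A1: Known results used in the proofs

A *game* consists of a rational probability distribution $\pi(x,y)$ on finitely many pairs of questions and, for each pair, a set $R_{xy}\subseteq\{1,\dots,d\}^2$ of losing answers. A *strategy* consists of a complex matrix $M$ with $\|M\|=1$ and, for each question, orthogonal projections $(P^x_a)_{a\le d}$ or $(Q^y_b)_{b\le d}$ that sum to the identity. Its *loss* is
$$\sum_{x,y}\pi(x,y)\sum_{(a,b)\in R_{xy}}\|P^x_aMQ^y_b\|^2.$$
This is the usual finite-dimensional entangled strategy, with the state written as a matrix.

**Lemma A1** (Ji et al., 2020). *An algorithm converts each Turing machine into a game. The infimum of the loss is $0$ if the machine halts, and is at least $1/2$ otherwise.*

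Real strategies give the same infimum: replace each entry $\alpha+i\beta$ by $\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right)$ and divide $M$ by $\sqrt2$.

**Lemma A2** (Burkholder, 1966; Hytönen et al., 2016, Section 3.2). *There is an absolute constant $K_0$ such that, for any filtration $(\mathcal F_b)$ and any $g,h_1,h_2,\ldots\in L^4$,*
$$\Big\|\sum_b\big(E[g|\mathcal F_b]-E[g|\mathcal F_{b-1}]\big)^2\Big\|_2\le K_0\|g\|_4^2,\qquad \Big\|\sum_a\max_b\big(E[h_a|\mathcal F_b]\big)^2\Big\|_2\le K_0\Big\|\sum_ah_a^2\Big\|_2.$$

These are Burkholder's inequality and the vector-valued Doob inequality.

For $n_1=n_2=2$, take the mixed increments of a table in $\mathcal N$ along $\emptyset\subset\{j\}\subset\{1,2\}$ and $\emptyset\subset\{i\}\subset\{1,2\}$. For each $(i,j)$ they form a distribution on two binary outcomes, with one marginal depending only on $i$ and the other only on $j$. This identifies $\mathcal N$ with the two-input, two-output no-signalling polytope.

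**Lemma A3** (Barrett et al., 2005; Tsirelson, 1980). *For $n_1=n_2=2$, the vertices of $\mathcal N$ are the sixteen products of indicators in (4) and the eight tables with*
$$T(12,i)=T(j,12)=\tfrac12,\qquad T(j,i)=\tfrac12m_{ij},$$
*where $(m_{ij})$ is a zero-one matrix with an odd number of ones. The maximum of $4S+2$ over $\mathcal Q$ is $2\sqrt2$.*

### A2: Two constructions

A *pair* consists of random vectors $U=(U_1,\dots,U_{n_1})$ and $W=(W_1,\dots,W_{n_2})$. Its densities $f_{AB}$ and its tables $T$ and $\Phi$ are defined from $(U_B,W_A)$ as in Section 2, with no conditioning.

**Lemma A4.** *Every finite-valued pair has the same densities and tables as some finite-state Markov chain. Conversely, a $T$-table or $\Phi$-table of a process, if its total is finite, lies in the closed convex cone generated by the corresponding tables of finite-valued pairs.*

*Proof.* Take independent copies $(U^{(t)},W^{(t)})$ and put $X_t=U^{(t)}$, $Y_t=W^{(t+1)}$. This is a Markov chain, and $(X_0,Y_{-1})$ is independent of the rest of the past. The first claim follows.

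For the converse, the table of a process is the average over $X^-$ of the tables of the conditional pairs $(X_0,Y^-)$. Discretize each component of such a pair by refining finite partitions that generate its Borel sets. The resulting densities form martingales, so the discretized tables converge to the table of the pair. An average of points of a closed convex cone lies in that cone. ∎

The next lemma is the standard additive secret sharing scheme (Ito et al., 1987).

**Lemma A5.** *Let $\xi_B$ and $\eta_A$ be finite-valued variables indexed by the nonempty sets of effects and of causes. There is a finite-valued pair whose density $f_{AB}$ is that of*
$$\big((\xi_D)_{D\subseteq B},\ (\eta_D)_{D\subseteq A}\big)\qquad\text{for all }A,B.$$

*Proof.* Regard each $\xi_D$ as an element of a finite abelian group. Independently for each $D$, draw shares $(r_{D,i})_{i\in D}$ uniformly subject to $\sum_ir_{D,i}=\xi_D$. Put $U_i=(r_{D,i})_{D\ni i}$, and build $W$ from the $\eta_D$ in the same way with independent randomness.

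A proper subset of the shares of $\xi_D$ is uniform and independent of all secrets and of the shares of the other secrets. So $U_B$ is equivalent to $(\xi_D)_{D\subseteq B}$ together with independent noise, and likewise for $W_A$. ∎

We say that $\xi_D$ is *given to* $D$.

### A3: Proof of Theorem 3.1

Write $C'\le_BC$ if $C'\subseteq C$, or if $\Sigma$ contains statements with $B\subseteq B_j$ that satisfy (1) with $C'$ in place of $A\cup C$. This is a preorder that extends inclusion. The path rule yields $A\nrightarrow B\mid C$ exactly when $A\cup C\le_BC$. If $\emptyset\ne D\subseteq B$, then $C'\le_BC$ implies $C'\le_DC$.

**Validity of the rules.** For a bounded function $\varphi$ of $Z_{B,0}$, let $v(C)=\|E[\varphi\mid Z_C^-]\|_2^2$. This is nondecreasing in $C$. By Pythagoras, $A\nrightarrow B\mid C$ holds if and only if $v(A\cup C)=v(C)$ for every $\varphi$. The premises of the path rule give
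$$v(A\cup C)\le v(A_1\cup C_1)=v(C_1)\le\cdots\le v(A_r\cup C_r)=v(C_r)\le v(C),$$
so the rule is valid. The premises of the intersection rule put $E[\varphi\mid Z_A^-]$ in $L^2(Z_C^-)\cap L^2(Z_{C'}^-)$, so that rule is valid for regular processes.

**Part (a).** Fix a nonempty $D\subseteq V$. Number the equivalence classes of $\le_D$ by $0,1,\dots,R$ in an order that extends $\le_D$, and let $\rho_D(C)$ be the number of the class of $C$. Then $\rho_D$ is nondecreasing and $\rho_D(\emptyset)=0$.

Let $\xi_D$ be a string of $R$ fair bits. On the effect side, give $\xi_D$ to $D$. On the cause side, give its first $\rho_D(C)$ bits to each nonempty $C$. Do this independently for every $D$, and apply Lemma A5 with $n_1=n_2=k$ and addition modulo 2.

From independent copies of the resulting pair, form the Markov chain
$$Z_{i,t}=\big(U_i^{(t)},W_i^{(t+1)}\big).$$
It satisfies
$$I(Z_{B,0};Z_C^-)=I(U_B;W_C)=\sum_{\emptyset\ne D\subseteq B}\iota_D(\rho_D(C)),\tag{8}$$
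where $\iota_D(r)=r\log2$ is strictly increasing. Hence $A\nrightarrow B\mid C$ holds if and only if $A\cup C\le_DC$ for every nonempty $D\subseteq B$. This is equivalent to $A\cup C\le_BC$, as required.

Deciding $A\cup C\le_BC$ is a reachability problem. The vertices are the premises with $B_j\supseteq B$, and there is an edge $j\to j'$ when $C_j\subseteq A_{j'}\cup C_{j'}$.

All variables in this chain are linear functions of fair bits. Each finite vector of them is therefore uniform on its range, and equals an independent copy with probability $\exp(-H)$, where $H$ is its entropy. For $e<1$ and $|t-s|\ge3$ it follows that $\log\{c_1c_4/(c_2c_3)\}=I(U_B;W_A\mid W_B)$. This proves the claim about the HJ identity.

**Part (b).** Suppose $\Sigma$ is closed under both rules, and fix $D$. We first show that each class has a least member. Let $m(C)$ be the intersection of all subsets of $C$ that are equivalent to $C$. By the two rules, $m(C)$ is equivalent to $C$. If $C\subseteq C'$ are equivalent, then $m(C')\subseteq m(C)\subseteq C$, and so $m(C')=m(C)$. Any two equivalent sets are joined by a path (1), whose successive sets are comparable under inclusion and all lie in the same class. Thus $m$ is constant on each class. Write $m_r$ for its value on class $r$.

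The largest $r$ with $m_r\subseteq C$ is $\rho_D(C)$, because $\rho_D$ is nondecreasing and $m(C)\subseteq C$. Now let $\xi_D$ be one fair bit. Let $\xi_D,\zeta_R,\dots,\zeta_1$ be a Markov chain in which each step flips the bit with probability $1/4$. Give $\xi_D$ to $D$ on the effect side, and $\zeta_r$ to $m_r$ on the cause side. Again do this independently for every $D$.

By the Markov property, (8) holds with $\iota_D(r)=I(\xi_D;\zeta_r)$ and $\iota_D(0)=0$. This function is strictly increasing, so the pattern is $\Sigma$. Every assignment of the shares has positive probability, so every transition does.

For regularity, note that the past consists of the independent blocks $W^{(0)}$ and $(U^{(t)},W^{(t)})$, $t<0$. Let $\varphi\in L^2(Z_C^-)\cap L^2(Z_{C'}^-)$. By independence, its conditional expectation given finitely many blocks is a function of their $C$-coordinates, and also of their $C'$-coordinates. By full support it is a function of their $(C\cap C')$-coordinates. Martingale convergence gives $\varphi\in L^2(Z^-_{C\cap C'})$.

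**Part (c).** Both rules in (2) are cases of the path rule. Conversely, suppose $\Sigma$ is closed under (2) and a path derives $A\nrightarrow B$. Call $G\supseteq B$ *harmless* if $G=B$ or if $G\setminus B\nrightarrow B$ belongs to $\Sigma$. By the first rule, every set between $B$ and a harmless set is harmless.

On the path we have $C_j=B_j\supseteq B$ and $B_r=B$, so $B_r$ is harmless. If $B_j$ is harmless, so is $A_j\cup B_j$, by the second rule or directly when $B_j=B$. For $j>1$ it follows that $B_{j-1}$ is harmless. By induction, $A\cup B\subseteq A_1\cup B_1$ is harmless. So the path rule produces no new statement of this form, and (a) finishes the proof.

**Part (d).** Label the series $0,1,\dots,r$ with $r\ge3$, and read the labels $1,\dots,r$ cyclically. Let $\sigma_i$ be the statement $\{i+1\}\nrightarrow\{0\}\mid\{0,i\}$; this is the cycle used by Studený (1992). Identify statements that differ only by adding elements of $C$ to $A$. Let $\Sigma$ consist of the $\sigma_i$ and all statements with $A\subseteq C$.

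Statements of the latter kind can be deleted from any path. On what remains, $\sigma_i$ can be followed only by $\sigma_i$ or $\sigma_{i-1}$. A path that starts at $\sigma_i$ and has a conclusion with $A\not\subseteq C$ must end at $\sigma_i$ or $\sigma_{i+1}$. In the first case the conclusion is $\sigma_i$. In the second case the path uses all $r$ premises and yields $\{i\}\nrightarrow\{0\}\mid\{0,i+1\}$, which is not in $\Sigma$. By (a), $\Sigma$ is closed under every valid rule with fewer than $r$ premises, yet it is not a pattern. ∎

### A4: Proof of Theorem 3.2

**Every $\Phi$-profile lies in $\mathcal Q$.** By Lemma A4 it suffices to treat a finite-valued pair. The function $f-1$ lies in the tensor product of the spaces of mean-zero functions of $U$ and of $W$. Let $M$ be its matrix in orthonormal bases, as in Rényi (1959). Let $E_B$ and $F_A$ be the conditional expectations given $U_B$ and $W_A$. They are increasing projections of the required kind, and $f_{AB}-1$ has matrix $E_BMF_A$. Thus $\Phi(A,B)=\|E_BMF_A\|^2$.

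**Comparison of the measures.** The function $(1+z)\log(1+z)-z$ vanishes at zero together with its first derivative, and its second derivative is $1/(1+z)$. Each $f_{AB}$ is a conditional expectation of $f$, so $\epsilon$-coupling gives $|f_{AB}-1|\le\epsilon$. Hence
$$\frac{\Phi(A,B)}{1+\epsilon}\le2T(A,B)\le\frac{\Phi(A,B)}{1-\epsilon}.\tag{9}$$
The entries of a profile are at most one, so the two profiles differ by at most $2\epsilon/(1-\epsilon)$.

**Every point of $\mathcal Q$ is approached.** Take $q$ as in (5), and let $\xi,\eta$ be independent standard Gaussian vectors of the matching dimensions. Choose refining finite partitions that generate the Borel sets. At stage $n$, let $\xi_B$ be the cell containing $E_B\xi$, and put
$$\bar\xi_B=E[\xi\mid(\xi_D)_{D\subseteq B}].$$
For $D\subseteq B$ we have $E_D=E_DE_B$, so the conditioning fields increase to $\sigma(E_B\xi)$. Therefore $\bar\xi_B\to E[\xi\mid E_B\xi]=E_B\xi$ in $L^2$. Define $\eta_A$ and $\bar\eta_A$ in the same way, and drop the subscripts for the full sets.

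Tilt the product law of the finite families $(\xi_B)$ and $(\eta_A)$ by the density
$$f=1+\theta\,\bar\xi'M\bar\eta.$$
The vectors $\bar\xi,\bar\eta$ are bounded and centered. So the marginals are unchanged, and $|f-1|\le\epsilon$ for small $\theta>0$. Lemmas A5 and A4 give an $\epsilon$-coupled chain with $f_{AB}=1+\theta\bar\xi_B'M\bar\eta_A$. With expectation under the product law,
$$\theta^{-2}\Phi(A,B)=E(\bar\xi_B'M\bar\eta_A)^2\longrightarrow\|E_BMF_A\|^2\qquad(n\to\infty).$$
Choose $\theta=\theta_n$ so that $\sup|f-1|\to0$. By (9), both profiles tend to $q$. ∎

### A5: Proof of Theorem 3.3

Consider a pair and chains of sets $A_0\subseteq\dots\subseteq A_d$ and $B_0\subseteq\dots\subseteq B_d$, each running from the empty set to the full set. Let $T_{ab}$ and $\Phi_{ab}$ be the mixed increments between $B_{a-1}\subseteq B_a$ and $A_{b-1}\subseteq A_b$. Put $K=K_0^2$.

**Lemma A6.** *If $|f-1|\le\epsilon\le1/2$, then for every $R\subseteq\{1,\dots,d\}^2$,*
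$$\sum_{(a,b)\in R}T_{ab}\ \ge\ \frac1{24}\sum_{(a,b)\in R}\Phi_{ab}-\frac{K^2\epsilon^2}{3}\,\Phi_{\rm tot}.$$

*Proof.* Work under the product law. Let $\mathsf E_a$ and $\mathsf F_b$ be the conditional expectations given $(U_{B_a},W)$ and $(U,W_{A_b})$. They commute. Put $g=f-1$, $f_{ab}=\mathsf E_a\mathsf F_bf$, and
$$u_{ab}=f_{a,b-1}-f_{a-1,b-1},\qquad v_{ab}=f_{a-1,b}-f_{a-1,b-1},\qquad \delta_{ab}=(\mathsf E_a-\mathsf E_{a-1})(\mathsf F_b-\mathsf F_{b-1})g.$$
By orthogonality, $\Phi_{ab}=\|\delta_{ab}\|_2^2$.

The increment $T_{ab}$ is the Kullback–Leibler divergence of $f_{ab}$ from
$$r_{ab}=f_{a,b-1}f_{a-1,b}/f_{a-1,b-1},$$
and direct expansion gives
$$f_{ab}-r_{ab}=\delta_{ab}-u_{ab}v_{ab}/f_{a-1,b-1}.$$
The right side is annihilated by $\mathsf E_{a-1}$, so $r_{ab}$ is a probability density. Also $f_{ab}\le3/2$, $r_{ab}\le9/2$ and $f_{a-1,b-1}\ge1/2$. Since the divergence dominates the squared Hellinger distance,
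$$T_{ab}\ge\big\|\sqrt{f_{ab}}-\sqrt{r_{ab}}\big\|_2^2\ge\tfrac1{12}\|f_{ab}-r_{ab}\|_2^2\ge\tfrac1{24}\Phi_{ab}-\tfrac13\|u_{ab}v_{ab}\|_2^2.\tag{10}$$

It remains to sum the last term. Pointwise,
$$\sum_{a,b}u_{ab}^2v_{ab}^2\le\Big(\sum_a\max_bu_{ab}^2\Big)\Big(\sum_b\max_av_{ab}^2\Big).$$
We have $u_{ab}=\mathsf F_{b-1}(\mathsf E_a-\mathsf E_{a-1})g$. The second inequality of Lemma A2, followed by the first, bounds the $L^2$ norm of the first factor by $K\|g\|_4^2$. The second factor is symmetric. By Cauchy–Schwarz,
$$\sum_{a,b}\|u_{ab}v_{ab}\|_2^2\le K^2\|g\|_4^4\le K^2\epsilon^2\Phi_{\rm tot}.$$
Summing (10) over $R$ proves the lemma. ∎

Averaging over $X^-$ gives the same inequality for $\epsilon$-coupled processes.

**From a game to an inequality.** Take a game from Lemma A1. Index the effects by pairs $(x,a)$ and the causes by pairs $(y,b)$. For $0\le a<d$ let $B^x_a=\{(x,1),\dots,(x,a)\}$, and let $B^x_d$ be the set of all effects. Define $A^y_b$ in the same way. For any table $q$, let $q^{xy}_{ab}$ be its mixed increments along these chains, and put
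$$L(q)=\sum_{x,y}\pi(x,y)\sum_{(a,b)\in R_{xy}}q^{xy}_{ab}.$$
This is a linear form with computable rational coefficients.

We claim that $\min_{\mathcal Q}L$ is the infimum of the loss. If $q$ has the form (5), then $q(A,B)=\operatorname{tr}(M'E_BMF_A)$. The differences $P^x_a=E_{B^x_a}-E_{B^x_{a-1}}$ and the corresponding $Q^y_b$ form a strategy, and $q^{xy}_{ab}=\|P^x_aMQ^y_b\|^2$.

Conversely, take a real strategy. Every nonempty $B$ lies in a unique smallest set of the form $B^x_a$, since proper sets from different chains are disjoint. Put $E_B=P^x_1+\dots+P^x_a$, which is the identity when $a=d$. These projections increase with $B$. Defining $F_A$ likewise gives a table (5) for which $L$ equals the loss. This proves the claim.

Let $\epsilon_0=\min\{1/2,1/(6K)\}$, and consider the inequality
$$L(T)\ge T_{\rm tot}/100.\tag{11}$$
If the machine halts, then $\min_{\mathcal Q}L=0$. By Theorem 3.2, some $\epsilon$-coupled finite-state chain violates both (11) and its analogue for $\Phi$.

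If the machine does not halt, Theorem 3.2(a) gives $L(\Phi)\ge\Phi_{\rm tot}/2$ whenever $\Phi_{\rm tot}<\infty$. For an $\epsilon$-coupled process, Lemma A6 and (9) then give
$$L(T)\ge\Big(\frac1{48}-\frac1{108}\Big)\Phi_{\rm tot}\ge\frac{T_{\rm tot}}{100}.$$
So in each setting of the theorem, the inequality is valid exactly when the machine does not halt. The non-halting machines are not recursively enumerable. ∎

### A6: Proof of Theorem 3.4 and Corollary 3.1

The $T$-tables of finite-valued pairs form a convex cone. Combining independent pairs adds their tables. Replacing every component of $U$ by an erasure symbol, on an independent event of probability $1-p$, multiplies the table by $p$. By Lemma A4, $\mathcal T$ is therefore convex and is the closure of the profiles of finite-valued pairs. In particular, the two groups play symmetric roles.

**One group is a single series.** Here $\mathcal N$ consists of the normalized nondecreasing set functions that vanish at the empty set. Each is a convex combination of the indicators of its upper level sets. Thus $\mathcal N=\mathcal L\subseteq\mathcal Q\subseteq\mathcal T\subseteq\mathcal N$. This case is known in the language of secret sharing (Farràs et al., 2014).

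**Two causes and two effects.** By Lemma A3 it suffices to approach the vertex given by a zero-one matrix $(m_{ij})$. Let $c$ and $v$ be independent and uniform on $\mathbb Z_N$. For each $s\in\mathbb Z_N\setminus\{c\}$, independently choose $h(s)$ and $l(s)$ uniformly from $\{1,2\}$. These variables together have entropy
$$H_0=\log(N^24^{N-1}).$$
Extend $h$ to $h_i$ by $h_i(c)=i$, and $l$ to $l_j$ by $l_j(c)=j$. With arithmetic modulo $N$, put
$$w=v+\sum_{s\ne c}s\,\big(1-m_{h(s)l(s)}\big),\qquad U_i=(h_i,v),\qquad W_j=(l_j,w).$$
Then
$$\sum_{s\in\mathbb Z_N}s\,\big(1-m_{h_i(s)l_j(s)}\big)=w-v+c\,(1-m_{ij}).\tag{12}$$

Each of $v$ and $w$ is uniform and independent of $(c,h,l)$. The functions $h_1,h_2$ differ only at $c$, so together they reveal $c$; the same is true of $l_1,l_2$. Hence
$$H(U)=H(W)=\log(N^22^{N-1}),\qquad H(U_i)=\log N+H(h_i),\qquad H(W_j)=\log N+H(l_j),$$
where $H(h_i)$ and $H(l_j)$ lie between $(N-1)\log2$ and $N\log2$.

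Each of $(U,W_j)$ and $(U_i,W)$ determines $(c,v,h,l)$ and so has entropy $H_0$. It follows that
$$I(U;W)=2\log N,\qquad I(U;W_j),\ I(U_i;W)\in[\log N,\ \log2N].$$
If $m_{ij}=0$, then (12) recovers $c$ from $(U_i,W_j)$. That pair then also has entropy $H_0$, and $I(U_i;W_j)\le\log4$. If $m_{ij}=1$, then (12) recovers $w$ from $(h_i,l_j,v)$, so
$$\log N\le I(U_i;W_j)\le I(U;W_j)\le\log2N.$$
As $N\to\infty$, the profile tends to the required vertex. Thus $\mathcal T=\mathcal N$.

**Larger groups.** It suffices to prove (6) for a finite-valued pair. With $\delta=I(U_2;W_1,W_3\mid U_1)$, it reads
$$I(U_2;W_1)\le I(U_2;W_3)+I(U_1;W_1\mid W_2)+I(U_1;W_2\mid W_3)+2\delta.$$
We use the device of Zhang and Yeung (1998). No term involves both $U_2$ and $W_2$. We may therefore make these two variables conditionally independent given $(U_1,W_1,W_3)$ without changing any term. Then $I(U_2;W_1,W_2,W_3\mid U_1)=\delta$, and for $j\ne j'$,
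$$I(U_2;W_j\mid W_{j'})\le I(U_1;W_j\mid W_{j'})+I(U_2;W_j\mid U_1,W_{j'})\le I(U_1;W_j\mid W_{j'})+\delta.$$
Substituting this twice into
$$I(U_2;W_1)\le I(U_2;W_2)+I(U_2;W_1\mid W_2)\le I(U_2;W_3)+I(U_2;W_2\mid W_3)+I(U_2;W_1\mid W_2)$$
proves (6).

Table 2, divided by 3, lies in $\mathcal N$ and violates (6). It extends to larger groups by ignoring the extra series. Exchanging the groups covers $n_1\ge3$, $n_2\ge2$. This proves Theorem 3.4.

**The corollary.** On a product of indicators,
$$S=\alpha_1\beta_1+\alpha_1\beta_2+\alpha_2\beta_1-\alpha_2\beta_2-\alpha_1-\beta_1$$
with $\alpha_j,\beta_i\in\{0,1\}$. This takes exactly the values $0$ and $-1$, which gives the maximum over $\mathcal L$ and the bound on the negative weights. The maximum over $\mathcal Q$ is given by Lemma A3. On the other eight vertices of $\mathcal T=\mathcal N$ we have $S=(m_{11}+m_{12}+m_{21}-m_{22}-2)/2$, whose largest value is $1/2$. ∎
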